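# Tight bounds on the number of rounds of enhanced cuts for two-stage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan and Romeijnders close the duality gap of two-stage mixed-integer recourse models with scaled cuts. They accelerate these cuts by an enhancement that discards first-stage solutions known to be suboptimal. We determine how far this approach can go for rational models with finitely many scenarios, a bounded first stage, and finite recourse costs.

We first show that scaling is redundant if the enhancement discards every solution shown to be incapable of improving the incumbent by $\varepsilon$. Full rounds of ordinary Lagrangian cuts then discard the same solutions as full rounds of scaled cuts. We next count the rounds needed to certify that an optimal incumbent is $\varepsilon$-optimal. Fix all data except the integer right-hand sides, and let the first stage have $p$ integer variables, $m$ continuous variables, and diameter $D$. For large $D$ and small $\varepsilon$, the worst-case number of rounds is
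$$\Theta\big(D^{2-\frac{2}{p+1}}\big)\ \text{ if } m=0,\qquad \Theta\big(\varepsilon^{-1}D^{2-\frac1{p+1}}\big)\ \text{ if } m=1,\qquad \Theta\big(\varepsilon^{-1}D^{2}\big)\ \text{ if } m\ge2 .$$
The upper bounds allow discontinuous recourse functions. The lower bounds hold for every selection of scaled or Lagrangian cuts that starts from the LP relaxation, and they use a second stage with a single equation.

**Keywords:** stochastic programming, mixed-integer recourse, Benders' decomposition, cutting plane rank, geometry of numbers

## 1 Introduction

Benders' decomposition usually obtains an optimality cut by averaging linear cuts for the individual scenarios. For mixed-integer recourse (MIR) models with non-binary first-stage variables, such cuts may leave a duality gap (Carøe and Schultz 1999). Van der Laan and Romeijnders (2021) remove this obstacle with *scaled cuts*, which feed the current outer approximation back into the scenario subproblems. They prove that repeated rounds of these cuts recover, in the limit, the convex envelope of the expected second-stage cost function.

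The same paper proposes a *cut enhancement*: a cut need only be valid at first-stage solutions whose current lower bound does not exceed the incumbent value. The evidence for this technique is computational. Notably, enhanced Lagrangian cuts, which involve no scaling, close the root gap on 6 of their 24 investment planning instances. This raises two questions. What does scaling contribute once the enhancement is in place? And how many rounds does the strongest combination of the two techniques need?

We answer both questions. To give the enhancement its full strength, we let it also discard solutions that cannot improve the incumbent by the tolerance $\varepsilon$. Each scaled cut then excludes the same half-space as some enhanced Lagrangian cut. Hence one sequence of shrinking sets describes the best possible use of all these cuts, and the number of rounds needed is the time at which this sequence becomes empty.

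This time depends on the number of continuous first-stage variables in an unexpected way. For a pure integer first stage in $p$ variables, the worst-case exponent of the diameter is $2-2/(p+1)$. Each of the first two continuous variables adds $1/(p+1)$ to the exponent, and further ones add nothing. The case of one continuous variable is the hardest. Discretizing that variable would suggest the exponent $2-2/(p+2)$, which is too small for every $p\geq1$.

Our contributions, under the assumptions of Section 2.1, are as follows.

- We show that full rounds of enhanced Lagrangian cuts certify any given lower bound at least as early as any sequence of rounds of scaled cuts.
- We prove the three upper bounds in the abstract, given the optimal value as incumbent bound. The constants are uniform over integer right-hand sides. In particular, enhanced Lagrangian cuts alone reduce the duality gap below any tolerance in finitely many rounds.
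- We construct models that attain these bounds in $D$ and $\varepsilon$ simultaneously. Since $D$ is encoded in binary, the number of rounds is exponential in the input size even with one first-stage variable.
- For $m\le1$, we show on the same models that subtracting the tolerance in the enhancement saves a power of $D$.

Section 2 describes the setting and earlier work, and Section 3 states the results. We prove the lower bounds in Section 4 and the upper bounds in Section 5, and we conclude in Section 6.

*Notation:* We write $|\cdot|$ for the standard Euclidean norm. A *splitting of $x$ in $S$* is a random vector $\xi$ with finitely many values, all in $S$, such that $\mathbb E\xi=x$. The function $\mathrm{co}_S(v)$ is the supremum of all affine functions that lie below $v$ on $S$. If $S$ is compact and $v$ is lower semi-continuous (lsc), then
$$\mathrm{co}_S(v)(x)=\min\{\mathbb E\,v(\xi):\ \xi\text{ is a splitting of }x\text{ in }S\},\qquad x\in S, \tag{1}$$
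by Carathéodory's theorem and Falk (1969, Theorem 2.2).

## 2 Problem Description and Literature Review

### 2.1 Problem Description

Let $n=p+m\geq1$ and $X=\{x\in\mathbb Z^p\times\mathbb R^m: Ax\le b\}$. We use inequalities so that slack variables do not count towards $m$. The model is
$$\eta^*=\min_{x\in X}\{c^\top x+Q(x)\},\qquad Q(x)=\mathbb E_\omega v_\omega(x),$$
where
$$v_\omega(x)=\min\{q_\omega^\top y:\ W_\omega y=h_\omega-T_\omega x,\ y\in\mathbb Z_+^{p_2}\times\mathbb R_+^{m_2}\}.$$
We assume the following.

(A1) The value $v_\omega(x)$ is finite for all $x\in X$ and all $\omega$.

(A2) There are finitely many scenarios, each with positive probability.

(A3) The set $X$ is non-empty and bounded.

(A4) All data are rational.

These are the assumptions of van der Laan and Romeijnders (2021), except that (A4) covers all of the data. They imply that $X$ is compact, that the minima are attained, and that each $v_\omega$ is lsc (Blair and Jeroslow 1977, Schultz 1995). In general, $v_\omega$ is discontinuous.

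A *family* consists of all models satisfying (A1)–(A4) that have integer right-hand sides $b$ and $h_\omega$ and agree in all other data. Every model belongs to a family once its constraints are multiplied by a common denominator.

### 2.2 Scaled Cuts and Their Enhancement

Let $S\subseteq X$, and let $\phi$ be the current outer approximation. Suppose that $\tau_\omega\ge0$ and
$$v_\omega(x)\ge\alpha_\omega-\beta_\omega^\top x-\tau_\omega\phi(x)\qquad\forall x\in S,\ \forall\omega. \tag{2}$$
Then we call
$$\ell(x)=\frac{\mathbb E_\omega\alpha_\omega-\mathbb E_\omega\beta_\omega^\top x}{1+\mathbb E_\omega\tau_\omega}$$
a *scaled cut derived from $\phi$ on $S$*. If every $\tau_\omega$ is zero, we call it a *Lagrangian cut*. This class contains the Benders', strengthened Benders', and Lagrangian cuts of Zou et al. (2019).

The convergence theorem of van der Laan and Romeijnders (2021) concerns $S=X$. Their enhancement, in their Section 6.2, takes
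$$S=\{x\in X:\ c^\top x+\phi(x)\le UB\}, \tag{3}$$
where $UB\ge\eta^*$ is the incumbent value. Their algorithm certifies $\varepsilon$-optimality when $UB-LB<\varepsilon$, where $LB=\min_{x\in X}\{c^\top x+\phi(x)\}$.

### 2.3 Related Work

Romeijnders and van der Laan (2024) extend the convergence of scaled cuts to multistage models. Discarding solutions by means of an incumbent is a form of optimality-based range reduction (Ryoo and Sahinidis 1996). We know of no earlier bound on the number of rounds of enhanced cuts. The duality gap can also be closed by branching (Carøe and Schultz 1999) or by non-linear cuts (Ahmed et al. 2022, Deng and Xie 2024). Our lower bounds do not apply to those methods.

For $m=0$, our problem turns out to be related to *convex hull peeling*. The *layer number* of a finite set is the number of times that the vertices of its convex hull must be deleted before nothing remains. Har-Peled and Lidický (2013) show that the planar $N\times N$ grid has $\Theta(N^{4/3})$ layers. In dimension $p$, Ambrus et al. (2020) prove the lower bound $\Omega(N^{2p/(p+1)})$, and Yan (2026) proves the matching upper bound by a volume argument.

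The exponent for $m=0$ is thus known in geometry. Our contribution in that case is its connection with optimality cuts and its attainment by a fixed second stage. The bounds for $m\ge1$ concern a different process, and to our knowledge they are new. Our proof for $m=1$ also covers $m=0$, and so gives another proof of Yan's bound.

Several tools come from earlier work. We use exact penalties for mixed-integer programs (Feizollahi et al. 2017), Lipschitz regularization (Zhang and Sun 2022), and the submodularity of sublattice determinants (Stuhler 1976, Grayson 1984). Dillon and Varadarajan (2023) use a convex potential to bound layer numbers, and Calder and Smart (2020) interpret peeling as a game. Both ideas inform Section 5.

## 3 The Rank of Enhanced Cuts

Throughout, $\phi_0$ is a continuous convex function on $\mathrm{conv}(X)$ with $\phi_0\le Q$ on $X$.

### 3.1 Redundancy of Scaling

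**Definition 1 (cutting scheme).** A *cutting scheme with threshold $t$* is a sequence $\phi_0\le\phi_1\le\cdots$ with the following property. For
$$S_k=\{x\in X:\ c^\top x+\phi_k(x)\le t\},$$
the function $\phi_{k+1}$ is the supremum of $\phi_k$ and some collection of scaled cuts derived from $\phi_k$ on $S_k$. The passage from $\phi_k$ to $\phi_{k+1}$ is a *round*.

A round may contain infinitely many cuts. An inequality (2) that holds on a larger set also holds on $S_k$. Therefore the Benders' algorithm of van der Laan and Romeijnders (2021) is a cutting scheme with threshold $t=\eta^*-\varepsilon$, with or without enhancement and for any sequence of incumbents. The same is true of their iterated scaled cut closure. The condition $UB-LB<\varepsilon$ cannot hold before $S_k$ is empty.

For non-empty compact $S\subseteq X$, let
$$\Lambda_S(x)=c^\top x+\mathbb E_\omega\,\mathrm{co}_S(v_\omega)(x)$$
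be the bound given by all Lagrangian cuts on $S$. Define
$$X_0=S_0,\qquad X_{k+1}=\{x\in X_k:\ \Lambda_{X_k}(x)\le t\}, \tag{4}$$
where an empty set stays empty. Each $X_k$ is compact and is the intersection of $X$ with a convex set. A point with $c^\top x+Q(x)\le t$ belongs to every $X_k$. Hence $X_k=\emptyset$ proves that $\eta^*>t$.

**Theorem 1.** *Every cutting scheme with threshold $t$ satisfies $S_k\supseteq X_k$ for all $k$. If each round contains all Lagrangian cuts on $S_k$, then $S_k=X_k$ for all $k$, whichever other scaled cuts are added.*

*Proof.* Let $\ell$ be a scaled cut derived from $\phi_k$ on $S_k$, and let $S\subseteq S_k$ be non-empty and compact. Since $\phi_k(x)\le t-c^\top x$ on $S$, inequality (2) gives
$$v_\omega(x)\ge\alpha_\omega-\beta_\omega^\top x-\tau_\omega(t-c^\top x)\qquad\forall x\in S.$$
The right-hand side is affine, so it lies below $\mathrm{co}_S(v_\omega)$. Taking expectations and rearranging yields
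$$\Lambda_S(x)-t\ \ge\ (1+\mathbb E_\omega\tau_\omega)\big(c^\top x+\ell(x)-t\big). \tag{5}$$
If $X_k\subseteq S_k$, then (5) with $S=X_k$ shows that no cut of this round excludes a point of $X_{k+1}$. This proves the inclusion by induction.

If $S_k=X_k$ and all Lagrangian cuts are added, then $c^\top x+\phi_{k+1}(x)\ge\Lambda_{X_k}(x)$ on $X_k$. Hence $S_{k+1}\subseteq X_{k+1}$. □

**Definition 2 (rank).** For $\varepsilon>0$, the *rank* $\mathrm{rk}(\varepsilon)$ is the least $k$ such that $X_k=\emptyset$ when $t=\eta^*-\varepsilon$.

By Theorem 1, no cutting scheme certifies $\varepsilon$-optimality in fewer than $\mathrm{rk}(\varepsilon)$ rounds. Given an optimal incumbent, full rounds of Lagrangian cuts attain this number if $UB$ in (3) is replaced by $UB-\varepsilon$.

### 3.2 Tight Bounds on the Rank

Define
$$U(D,\varepsilon)=\begin{cases}D^{2-2/(p+1)},&m=0,\\ \varepsilon^{-1}D^{2-1/(p+1)},&m=1,\\ \varepsilon^{-1}D^{2},&m\ge2.\end{cases}$$

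**Theorem 2.** *For every family there is a constant $C$ such that*
$$\mathrm{rk}(\varepsilon)\le C\,U(D,\varepsilon)$$
*for every model in the family, every $\phi_0$, every $\varepsilon\in(0,1]$, and every $D\ge1$ that bounds the diameter of $X_0$. If $m=0$, then $C$ depends only on $p$.*

*Proof.* See Section 5. □

The following models show that the order of this bound cannot be improved.

**Example 1.** For a positive integer $N$, let $X=(\mathbb Z^p\times\mathbb R^m)\cap[-N,N]^n$ and $c=0$. There are $2n$ equally likely scenarios $(i,s)\in\{1,\dots,n\}\times\{0,1\}$, with
$$v_{i,s}(x)=\min\{y_3+y_4:\ 2y_1-2y_2+y_3-y_4=s-x_i,\ \ y\in\mathbb Z_+^2\times\mathbb R_+^2\}.$$
Only $b$ depends on $N$, so these models lie in one family. The diameter of $X$ is $2\sqrt n\,N$.

Let $\zeta(u)$ be the distance from $u$ to the nearest even integer. Then $v_{i,0}(x)=\zeta(x_i)$ and $v_{i,1}(x)=1-\zeta(x_i)$. Consequently, $Q\equiv\eta^*=1/2$. We take $\phi_0\equiv0$, which is the LP relaxation of $Q$. ◇

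**Theorem 3.** *For every $n$ there is a constant $c_n>0$ such that the models of Example 1 satisfy*
$$\mathrm{rk}(\varepsilon)\ge c_n\,U(N,\varepsilon)$$
*whenever $N\ge24$ and $0<\varepsilon\le1/(4n)$.*

*Proof.* See Section 4. □

**Remark 1.** Exact ties in the objective are not essential. Replace $c=0$ by a rational vector without zero entries such that $c^\top x$ varies by at most $\varepsilon$ on $X$. The optimal solution is then unique. By induction, the new sets $X_k$ contain those of Example 1 for tolerance $2\varepsilon$. The bound therefore persists for $\varepsilon\le1/(8n)$, with $c$ now depending on $N$ and $\varepsilon$.

For a pure integer first stage, the worst case over all second stages can be determined exactly.

**Proposition 1.** *If $m=0$, then $\mathrm{rk}(\varepsilon)$ is at most the layer number of $X$. For every such $X$, every rational $c$, every function $Q:X\to\mathbb Q$, and every $\varepsilon>0$, equality holds for some model with two scenarios, expected second-stage cost $Q$, and constant $\phi_0$.*

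*Proof.* See appendix. □

Finally, we compare the rank with the number of individual cuts, and with the performance of the unmodified enhancement (3).

**Proposition 2.** *Consider Example 1 with $0<\varepsilon\le1/(4n)$.*

*(i) If $m=0$, then every cutting scheme with threshold $\eta^*-\varepsilon$ needs at least $N^p$ cuts in total to reach $S_k=\emptyset$.*

*(ii) If all cuts are derived on $X$ or on the set (3), then more than $N^2/(4n\varepsilon)$ rounds are needed to reach $UB-LB<\varepsilon$.*

*Proof.* See appendix. □

By (ii) and Theorem 2, replacing $UB$ by $UB-\varepsilon$ on these models saves a factor $\Omega(N^{1/(p+1)})$ if $m=1$. If $m=0$, it saves a factor $\Omega(N^{2/(p+1)}/\varepsilon)$.

## 4 Proof of the Lower Bounds

In this section we consider Example 1 with $t=1/2-\varepsilon$, and we put $\kappa=4n\varepsilon\le1$. Note that $X_0=X$.

### 4.1 Points That Survive a Round

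Call $x\in S$ *deep in $S$* if it has a splitting $\xi$ in $S$ such that $|\mathbb E\zeta(\xi_i)-\zeta(x_i)|\ge1/2$ for some $i$.

**Lemma 1.** *Let $S\subseteq X$ be compact and let $x\in S$.*

*(i) If $x\pm w\in S$ and $w_i$ is odd for some $i\le p$, then $x$ is deep in $S$.*

*(ii) If $x+[-2,2]\,w\subseteq S$ and $|w_i|=1$ for some $i$, then $x$ is deep in $S$.*

*(iii) If $x$ is deep in $S$, then $\Lambda_S(x)\le1/2-1/(4n)$.*

*(iv) If $x'\in X_k$, the point $x''$ is deep in $X_k$, and $(1-\kappa)x'+\kappa x''\in X$, then $(1-\kappa)x'+\kappa x''\in X_{k+1}$.*

*Proof.* In (i), split $x$ equally between $x\pm w$. This changes $\zeta(x_i)$ from 0 to 1 or from 1 to 0.

In (ii), the segment supports a splitting for which $\xi_i$ is always an even integer, and another for which it is always an odd integer. These give $\mathbb E\zeta(\xi_i)=0$ and $\mathbb E\zeta(\xi_i)=1$. One of these values differs from $\zeta(x_i)$ by at least $1/2$.

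In (iii), the splitting lowers the cost by at least $1/2$ in one of the scenarios $(i,0)$ and $(i,1)$, which has probability $1/(2n)$. In the other scenarios, use $\mathrm{co}_S(v_\omega)(x)\le v_\omega(x)$.

In (iv), the point lies in $X_k$, because $X_k$ is the intersection of $X$ with a convex set. By (iii) and convexity, $\Lambda_{X_k}$ is at most $1/2-\kappa/(4n)=t$ at this point. □

We also need Minkowski's theorem in the following form. For $p\geq 1$, a positive definite quadratic form on $\mathbb R^p$ with determinant $d$ takes a value of at most $p\,d^{1/p}$ at some non-zero $w\in\mathbb Z^p$. By halving $w$ as often as possible, we may assume that it has an odd coordinate.

### 4.2 Proof of Theorem 3

In each case, we exhibit non-empty subsets of $X_k$ that shrink slowly.

**The case $m=0$.** Put $\theta=N^{2/(p+1)}$ and $\sigma=(2p+1)\theta$. We claim that $X_k$ contains all integer $z$ with $|z|^2\le N^2-\sigma k$.

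For $|z|\le N$, the form $w\mapsto|w|^2+(z^\top w)^2/\theta$ has determinant $1+|z|^2/\theta\le2\theta^p$. It is therefore at most $2p\theta$ at some integer $w$ with an odd coordinate. Since $2|z^\top w|\le\theta+(z^\top w)^2/\theta$, we obtain
$$|z\pm w|^2\le|z|^2+\sigma.$$
The claim follows by induction from Lemma 1(i) and (iv), with $x'=x''=z$. Hence
$$\mathrm{rk}(\varepsilon)>N^2/\sigma=N^{2-2/(p+1)}/(2p+1).$$

**The case $m\ge2$.** Consider the plane spanned by two continuous coordinates. Suppose that $X_k$ contains the disc of radius $r$ about the origin in this plane, where $r^2\ge8$.

Let $x$ lie in this plane, with $|x|^2=r^2-8$. Choose $w$ in the plane, orthogonal to $x$, with $\|w\|_\infty=1$. Since $|w|^2\le2$, the segment $x+[-2,2]w$ lies in the disc. Thus $x$ is deep in $X_k$. By Lemma 1(iv) and convexity, $X_{k+1}$ contains the disc of radius
$$r'=(1-\kappa)r+\kappa\sqrt{r^2-8}\ \ge\ r-8\kappa/r\ \geq\ 0.$$
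Hence $r'^2\ge r^2-16\kappa$. Starting from $r=N$ gives $\mathrm{rk}(\varepsilon)>(N^2-8)/(16\kappa)$.

**The case $m=1$, $p=0$.** If $[-r,r]\subseteq X_k$ and $r\ge2$, then $\pm(r-2)$ are deep in $X_k$. Thus $X_{k+1}$ contains $[-r+2\kappa,r-2\kappa]$, and $\mathrm{rk}(\varepsilon)>(N-2)/(2\kappa)$.

**The case $m=1$, $p\ge1$.** Write $x=(z,u)\in\mathbb Z^p\times\mathbb R$. We maintain an interval of values of $u$ above each $z$ in a shrinking ball. Near the boundary of the ball we split along the interval, and further inside we split along a lattice vector. Put
$$\theta=(25N)^{1/(p+1)},\qquad\sigma=2p\theta,\qquad\lambda=\frac{\sigma N}{12},\qquad G(a)=\frac N2\big(1-e^{-a/\lambda}\big).$$
The function $G$ is concave, and $\sigma G'(a)=6e^{-a/\lambda}$. Define
$$a_k(z)=N^2-|z|^2-\sigma\kappa k,\qquad r_k(z)=2+G(a_k(z)).$$
We claim that
$$X_k\supseteq\{(z,u)\in\mathbb Z^p\times\mathbb R:\ a_k(z)\ge0,\ |u|\le r_k(z)\}. \tag{6}$$
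This holds for $k=0$, because $2+N/2\le N$.

Assume (6) for $k$. Fix $z$ with $a_{k+1}(z)\ge0$, and write $a=a_k(z)$ and $r=r_k(z)$. It suffices to find $r'\ge0$ such that
$$(z,\pm r')\text{ are deep in }X_k\qquad\text{and}\qquad r-r'\le\sigma G'(a). \tag{7}$$
Indeed, Lemma 1(iv) then places the points $(z,\pm((1-\kappa)r+\kappa r'))$ in $X_{k+1}$, together with the interval between them. By concavity of $G$,
$$(1-\kappa)r+\kappa r'\ \ge\ 2+G(a)-\sigma\kappa G'(a)\ \ge\ 2+G(a-\sigma\kappa)=r_{k+1}(z).$$

If $a\le\lambda$, take $r'=r-2$. Then (7) follows from Lemma 1(ii) and $\sigma G'(a)\ge6/e>2$.

Suppose that $a>\lambda$. The form $w\mapsto|w|^2+2(z^\top w)^2/\lambda$ has determinant
$$1+\frac{2|z|^2}{\lambda}\le1+\frac{24N}{\sigma}\le1+\frac{12}{25}\theta^p\le\theta^p.$$
So there is an integer $w$ with an odd coordinate such that
$$|w|^2+\frac{2(z^\top w)^2}{\lambda}\le p\theta=\frac{6\lambda}{N}. \tag{8}$$
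Since $N\ge24$, this implies $|w|^2\le\lambda/4$ and $2|z^\top w|\le\lambda/\sqrt2$. Consequently,
$$a_k(z\pm w)=a-|w|^2\mp2z^\top w>0.$$

Let $r'$ be the average of $r_k(z+w)$ and $r_k(z-w)$. By (6), each of the points $(z,\pm r')$ is the midpoint of two points of $X_k$ with integer parts $z+w$ and $z-w$. Both are therefore in $X_k$, and they are deep by Lemma 1(i). Using $\cosh y\le e^{y^2/2}$ and (8), we find
$$r-r'=\frac N2e^{-a/\lambda}\Big(e^{|w|^2/\lambda}\cosh\frac{2z^\top w}{\lambda}-1\Big)\le\frac N2e^{-a/\lambda}\big(e^{6/N}-1\big)\le6e^{-a/\lambda}.$$
This proves (7), and hence (6). Taking $z=0$ gives
$$\mathrm{rk}(\varepsilon)>\frac{N^2}{\sigma\kappa}\ge\frac{N^{2-1/(p+1)}}{40\,p\,n\,\varepsilon}.\qquad\square$$

## 5 Proof of the Upper Bounds

Fix a family and let $t=\eta^*-\varepsilon$. In Section 5.1, we show that a point survives a round only if it has a sufficiently spread-out splitting. This settles the case $m\ge2$. Section 5.2 proves a statement about lattices, which we apply to $m\le1$ in Section 5.3.

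### 5.1 Regularization of the Recourse Functions

We replace the scenario costs by continuous functions whose non-convexity is controlled uniformly over the family.

**Lemma 2.** *There exist $\Gamma\ge1$ and a convex function $\Psi:\mathbb R^n\to\mathbb R$, depending only on the family, such that every model in the family admits functions $g_\omega:\mathbb R^n\to\mathbb R$ with the following properties.*

*(i) For $x\in X$, we have $g_\omega(x)\le c^\top x+v_\omega(x)$ and $\mathbb E_\omega g_\omega(x)\ge\eta^*$.*

*(ii) Every splitting $\xi$ of $x$ satisfies $g_\omega(x)-\mathbb Eg_\omega(\xi)\le\Gamma\,\mathbb E\min\{|\xi-x|,1\}$.*

*(iii) Each $g_\omega+\Psi$ is convex. For every $x_0$, there is an affine function $\ell_0$ such that $0\le\Psi(x)-\ell_0(x)\le\Gamma(1+|x-x_0|^2)$ for all $x$.*

*Proof.* See appendix. □

**Lemma 3.** *Every $x\in X_{k+1}$ has a splitting $\xi$ in $X_k$ such that*
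$$\mathbb E\min\{|\xi-x|,1\}\ge\varepsilon/\Gamma\qquad\text{and}\qquad\mathbb E\Psi(\xi)\ge\Psi(x)+\varepsilon.$$

*Proof.* By (1), (4), and Lemma 2(i), there are splittings $\xi_\omega$ of $x$ in $X_k$ with
$$\mathbb E_\omega\mathbb E\,g_\omega(\xi_\omega)\le\eta^*-\varepsilon\le\mathbb E_\omega g_\omega(x)-\varepsilon.$$
Hence $g_\omega(x)-\mathbb Eg_\omega(\xi_\omega)\ge\varepsilon$ for some $\omega$. Take $\xi=\xi_\omega$. The first inequality follows from Lemma 2(ii), and the second from Jensen's inequality for $g_\omega+\Psi$. □

We may assume that $X_0\neq\emptyset$. Choose $x_0\in X_0$ and the corresponding $\ell_0$. By Lemma 3, the maximum of $\Psi-\ell_0$ over $X_k$ decreases by at least $\varepsilon$ in each round. It is initially at most $\Gamma(1+D^2)$, and it is never negative. Thus, for every $m$,
$$\mathrm{rk}(\varepsilon)\le1+\Gamma(1+D^2)/\varepsilon. \tag{9}$$

### 5.2 An Induction over Sublattices

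In this subsection, a *norm* on $\mathbb R^p$ is one induced by an inner product $\langle\cdot,\cdot\rangle$. A *lattice subspace* is a subspace $V$ spanned by integer vectors. Its determinant $\det V$ is the volume, measured in the given norm, of a fundamental parallelepiped of $\mathbb Z^p\cap V$. We set $\det\{0\}=1$.

Only finitely many lattice subspaces have determinant at most 1. Hence
$$\mu=\min_V\det V\in(0,1]$$
is attained, and we call a minimizer *densest*. We use the inequality of Stuhler (1976) and Grayson (1984): for all lattice subspaces $V$ and $W$,
$$\det(V\cap W)\,\det(V+W)\le\det V\,\det W. \tag{10}$$

Let $Z\subseteq\mathbb Z^p$, and let $\mathrm{dep}:Z\to[0,\infty)$ be any function. In our application, $\mathrm{dep}(z)$ is the last $k$ such that $X_k$ contains a point with integer part $z$.

**Definition 3 (escape property).** A norm has property $E(R,T)$ if, for every $z\in Z$ with $\mathrm{dep}(z)\ge T$ and every linear functional $a$, there is a $y\in Z$ such that
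$$\mathrm{dep}(y)\ge\mathrm{dep}(z)-T\qquad\text{and}\qquad\|y-z\|+a(y-z)\ge R.$$

This property is preserved when $T$ increases. The next result extends it from norms in which the lattice is sparse to all norms.

**Proposition 3.** *Let $\rho\ge1$ and $B>0$. Suppose that every norm with $\mu=1$ has property $E(\rho,B\rho^2)$. Then every norm with a densest subspace of dimension at most $d$ has property*
$$E\big(R,\,89^dBR^2\big),\qquad\text{where }R=\rho/\mu.$$
*In particular, if $Z$ has standard Euclidean diameter at most $D$, where $2D\ge\rho$, then*
$$\mathrm{dep}(z)<89^pB\,\rho^{2/(p+1)}(2D)^{2p/(p+1)}\qquad\forall z\in Z. \tag{11}$$

The proof builds an escape from a sequence of shorter escapes, each of which increases a convex potential. For each of these we stretch the norm along the gradient of the potential, which lowers the dimension of a densest subspace.

For a norm and a number $R>0$, define
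$$H_R(y)=\max_{\|w\|\le3R}\{2\langle w,y\rangle-\|w\|^2\}.$$
Then $H_R(y)\le6R\|y\|$ for all $y$, and $H_R(y)=\|y\|^2$ if $\|y\|\le3R$. Moreover, for $\|y\|\le2R$, $0\le s\le R$, and every $\Delta$,
$$H_R(y+\Delta)\ge H_R(y)+2\langle y,\Delta\rangle+2s\|\Delta\|-s^2. \tag{12}$$
This is clear for $\Delta=0$. Otherwise, take $w=y+s\Delta/\|\Delta\|$ in the definition of $H_R(y+\Delta)$.

*Proof of Proposition 3.* We use induction on $d$. If $\{0\}$ is densest, then $\mu=1$ and the hypothesis applies. So let $V$ be densest with $1\le\dim V\le d$, and put $B'=89^{d-1}B$. Fix a functional $a$ and a point $z$ with $\mathrm{dep}(z)\ge89B'R^2$. After a translation, $z=0$.

*Step 1: the potential.* Choose $e\in V$ with $\|e\|=1$ and $a(e)\ge0$. Define
$$\Phi(y)=22R\,a(y)+5R\langle e,y\rangle+H_R(y).$$
Call $y$ *inner* if $\|y\|+a(y)<R$. An inner point satisfies
$$\Phi(y)\le22R\,a(y)+11R\|y\|<22R^2-11R\|y\|. \tag{13}$$
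Thus an inner point with $\Phi(y)\ge0$ has $\|y\|<2R$. Fix such a point $y\in Z$. The derivative of $\Phi$ at $y$ is the functional
$$g(\Delta)=22R\,a(\Delta)+5R\langle e,\Delta\rangle+2\langle y,\Delta\rangle,$$
and $g(e)\ge5R-4R=R$.

*Step 2: a new norm.* For $\theta\ge0$, define $\|\Delta\|_\theta^2=\|\Delta\|^2+\theta^2g(\Delta)^2$. The determinant of a lattice subspace $W$ in this norm is
$${\det}_\theta W=\det W\,\sqrt{1+\theta^2g_W^2},\qquad g_W=\max\{g(w):w\in W,\ \|w\|\le1\}. \tag{14}$$
The minimum $\mu_\theta$ of these determinants is non-decreasing in $\theta$ and at most 1. It is continuous, since only the finitely many $W$ with $\det W\le1$ can attain it. As $\mu_0=\mu>0$, there is a $\theta\in(0,1/\rho]$ with $\mu_\theta=\rho\theta$. Fix this $\theta$, and put
$$r=1/\theta=\rho/\mu_\theta\in[\rho,R].$$

Let $W$ be densest for $\|\cdot\|_\theta$. If $W\supseteq V$, then $g_W\ge R$, and (14) gives ${\det}_\theta W>\mu\theta R=\mu_\theta$, a contradiction. Therefore $\dim(V\cap W)\le d-1$.

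Next, $\det(V+W)\ge\det V$ and $g_{V+W}\ge g_V$. By (14), ${\det}_\theta(V+W)\ge{\det}_\theta V$. Inequality (10) for the new norm now gives ${\det}_\theta(V\cap W)\le{\det}_\theta W$. So $V\cap W$ is also densest for $\|\cdot\|_\theta$. By induction, this norm has property $E(r,B'r^2)$.

*Step 3: one move.* Suppose that $\mathrm{dep}(y)\ge B'r^2$. Apply $E(r,B'r^2)$ at $y$ with the functional $2g/r$. We obtain a point $y+\Delta\in Z$ of depth at least $\mathrm{dep}(y)-B'r^2$. Write $\gamma=g(\Delta)$. Since $\|\Delta\|_\theta\le\|\Delta\|+|\gamma|/r$, this point satisfies
$$r\|\Delta\|+|\gamma|+2\gamma\ge r^2.$$
By (12), for $0\le s\le R$,
$$\Phi(y+\Delta)-\Phi(y)\ge\gamma+2s\|\Delta\|-s^2.$$
If $\gamma\le0$, then $\gamma+r\|\Delta\|\ge r^2$, and $s=r/2$ gives an increase of at least $3r^2/4$. If $\gamma>0$, then $\gamma+r\|\Delta\|/3\ge r^2/3$, and $s=r/6$ gives an increase of at least $11r^2/36$. In both cases, $\Phi$ increases by at least $r^2/4$.

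*Step 4: iteration.* Start at the inner point $y_0=0$, and repeat this move while the current point $y_i$ is inner. Let $r_i$ be the value of $r$ at $y_i$. Then
$$\Phi(y_i)\ge\frac14\sum_{j<i}r_j^2,\qquad\mathrm{dep}(y_i)\ge\mathrm{dep}(0)-B'\sum_{j<i}r_j^2.$$
If $y_i$ is inner, then (13) and $r_i\le R$ imply $\sum_{j\le i}r_j^2<89R^2$. Hence $\mathrm{dep}(y_i)\ge B'r_i^2$, so the next move is available. Since every $r_j\ge1$, the process ends. Its final point is not inner and has depth at least $\mathrm{dep}(0)-89B'R^2$. This completes the induction.

To obtain (11), use the norm $\sigma|\cdot|$ with $\sigma=(\rho/(2D))^{1/(p+1)}\le1$. In the standard norm, the squared determinant of a lattice subspace is a positive integer, and $\mathbb R^p$ has determinant 1. Hence $\mu=\sigma^p$ and $R=\rho\sigma^{-p}=2D\sigma$. Any two points of $Z$ are at distance less than $R$ in this norm. The escape property with $a=0$ therefore forces $\mathrm{dep}(z)<89^pBR^2$ for all $z\in Z$, which is (11). □

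### 5.3 Proof of Theorem 2

For $m\ge2$, the result is (9).

For $m\le1$, let $Z$ be the projection of $X_0$ onto the integer coordinates. Let $\mathrm{dep}(z)$ be the largest $k$ such that $z$ lies in the projection of $X_k$. It is finite by (9), and $\mathrm{rk}(\varepsilon)=1+\max_Z\mathrm{dep}$.

We verify the hypothesis of Proposition 3. Fix a norm with $\mu=1$. Every non-zero integer vector then has norm at least 1.

**The case $m=0$.** Let $z\in X_k$ with $k\ge1$. By Lemma 3, $z$ has a non-constant splitting in $X_{k-1}$, so it is a convex combination of other points of $X_{k-1}$. For any functional $a$, one of these points $y$ satisfies $a(y-z)\ge0$. Since $\|y-z\|\ge1$, property $E(1,1)$ holds. Taking $\rho=B=1$ in (11) gives
$$\mathrm{rk}(\varepsilon)\le1+89^p(2D)^{2p/(p+1)}.$$

**The case $m=1$.** Put $\rho=\sqrt D$, $\delta=\varepsilon/\Gamma\le1$, and $B=47/\delta$. Fix a functional $a$ and a point $z$ with $k=\mathrm{dep}(z)\ge B\rho^2$. Translate a point of $X_k$ with integer part $z$ to the origin. Then $|u|\le\rho^2$ for all $(y,u)\in X_0$. Define
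$$\Phi(y,u)=22\rho\,a(y)+H_\rho(y)+u,$$
and call $(y,u)\in X_0$ inner if $\|y\|+a(y)<\rho$. An inner point satisfies
$$\Phi(y,u)<23\rho^2-16\rho\|y\|. \tag{15}$$

Let $x=(y,u)\in X_j$ be inner, with $j\ge1$ and $\Phi(x)\ge0$. By (15), $\|y\|<2\rho$. Let $\xi=x+(\Delta,\Upsilon)$ be the splitting in $X_{j-1}$ given by Lemma 3, and put $I=\Phi(\xi)-\Phi(x)$.

If $\Delta=0$, then $I=\Upsilon$. If $\Delta\ne0$, then $\|\Delta\|\ge1$, and we apply (12) with $s=1$. In both cases,
$$I\ge22\rho\,a(\Delta)+2\langle y,\Delta\rangle+\Upsilon+\mathbf 1_{\{\Delta\ne0\}}.$$
The linear terms have mean zero. Therefore
$$2\,\mathbb E\max\{I,0\}=\mathbb EI+\mathbb E|I|\ \ge\ \mathbb P(\Delta\ne0)+\mathbb E\big[|\Upsilon|\mathbf 1_{\{\Delta=0\}}\big]\ \ge\ \mathbb E\min\{|\xi-x|,1\}\ \ge\ \delta.$$
So some point of $X_{j-1}$ has potential at least $\Phi(x)+\delta/2$.

Repeat this move, starting from the origin. If the point reached after $i$ moves is inner, then $i<46\rho^2/\delta$ by (15). Thus $i+1\le B\rho^2\le k$, and another move is available. After at most $B\rho^2$ moves, we reach a point that is not inner. Its integer part has depth at least $k-B\rho^2$, which proves $E(\rho,B\rho^2)$. Now (11) gives
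$$\mathrm{rk}(\varepsilon)\le1+47\cdot89^p\,\frac{\Gamma}{\varepsilon}\,D^{1/(p+1)}(2D)^{2p/(p+1)}.\qquad\square$$

## 6 Conclusion

Once the tolerance is subtracted from an optimal incumbent value, cut enhancement makes full rounds of ordinary Lagrangian cuts terminate, and scaling cannot reduce the number of rounds. For fixed matrices, costs, and probabilities, we have determined the worst-case order of this number in both the diameter and the tolerance. The lower bounds cannot be avoided by selecting these cuts better or by finding better incumbents.

Our results count rounds and not the work within a round. In particular, they do not assert that an implementation that adds cuts only at master solutions attains the upper bounds. It remains open which small subsets of a round preserve these bounds, and how the optimal constants depend on the dimension and the recourse matrices.

## Appendix

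*Proof of Lemma 2.* After multiplying constraints by integers that depend only on the family, we may assume that $A$, $W_\omega$, and $T_\omega$ are integer. The programs below can then be written in the standard form
$$\min\{d^\top w:\ Mw=e,\ w\ge0,\ w_I\text{ integer}\},$$
where the integer matrix $M$ and the rational vector $d$ depend only on the family. We denote the continuous part of $w$ by $w_C$. We use two facts.

(F1) If such a program has a finite optimum for some $e$, then there is a constant $\beta$, independent of $e$, such that the optimum exceeds that of the LP relaxation by at most $\beta$ whenever the program is feasible (Blair and Jeroslow 1977, Cook et al. 1986).

(F2) If $I=\emptyset$ and the optimum is finite for some $e$, then LP duality shows that, on the cone of feasible $e$, the optimum is the maximum of finitely many rational linear functions of $e$. In particular, it is Lipschitz there.

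Write $f_\omega(x)=c^\top x+v_\omega(x)$. For $u=(u_\omega)_\omega$, let
$$\eta(u)=\min\{\mathbb E_\omega f_\omega(x_\omega):\ x\in X,\ x_\omega\in X,\ x_\omega-x=u_\omega\ \ \forall\omega\}.$$
Then $\eta(0)=\eta^*$. In standard form, the right-hand side is $e_0+(0,u)$, where $e_0$ is integer. We claim that, for a constant $L_0$ depending only on the family,
$$\eta(u)\ge\eta^*-L_0\|u\|_1\qquad\text{for all feasible }u. \tag{16}$$

By (F1) and (F2), $\eta(u)\ge\eta^*-\beta-\alpha\|u\|_1$ for constants $\alpha$ and $\beta$. It therefore suffices to prove (16) in a fixed neighbourhood of $u=0$.

Write the cone generated by the columns of $M_C$ as $\{e:Ke\ge0\}$, with $K$ integer. Let $u$ be so small that $\|K(0,u)\|_\infty<1$, and let $w$ be feasible for $u$. Every entry of the integer vector $K(e_0-M_Iw_I)$ exceeds $-1$, and hence is non-negative. Thus $w_I$ also extends to a feasible solution for $u=0$. Applying (F2) to the continuous part gives $\eta^*\le d^\top w+\alpha'\|u\|_1$ for a constant $\alpha'$. This proves (16).

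Choose a positive integer $L\ge L_0/\min_\omega\mathbb P(\omega)$, and define
$$g_\omega(x)=\min_{x'\in X}\{f_\omega(x')+L\|x'-x\|_1\},\qquad x\in\mathbb R^n.$$
For $x\in X$, the choice $x'=x$ gives $g_\omega(x)\le f_\omega(x)$. Applying (16) to the minimizers $x'=x_\omega$ gives $\mathbb E_\omega g_\omega(x)\ge\eta^*$. This proves (i).

The function $g_\omega$ is the value of a program in standard form with right-hand side $(b,h_\omega,x)$. Let $\bar g_\omega$ be the value of its LP relaxation. Then $\bar g_\omega$ is convex, both functions are $L$-Lipschitz for $\|\cdot\|_1$, and (F1) gives $0\le g_\omega-\bar g_\omega\le\beta'$ for a constant $\beta'$. By Jensen's inequality for $\bar g_\omega$,
$$g_\omega(x)-\mathbb Eg_\omega(\xi)\le\mathbb E\big[(g_\omega-\bar g_\omega)(x)-(g_\omega-\bar g_\omega)(\xi)\big]\le\mathbb E\min\{2L\sqrt n\,|\xi-x|,\ \beta'\}.$$
This proves (ii).

For (iii), fix the integer variables at an optimal solution for $g_\omega(x)$ and apply (F2). Since $b$ and $h_\omega$ are integer, there are a finite set $\mathcal A\subset\mathbb Z^n$ and a positive integer $J$, depending only on the family, such that
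$$g_\omega(x)\in\{(a^\top x+j)/J:\ a\in\mathcal A,\ j\in\mathbb Z\}\qquad\forall x\in\mathbb R^n.$$
Let $P$ be the piecewise linear interpolant of $s\mapsto s^2$ at the integers. Its slope increases by 2 at each integer. Define
$$\Psi(x)=\sum_{a,a'\in\mathcal A}P\big((a-a')^\top x\big).$$

Consider a line segment with direction $w$. Along it, $g_\omega$ is a continuous selection from finitely many affine functions, and hence is piecewise affine. At a breakpoint $x$, it changes from some $(a^\top x+j)/J$ to some $(a'^\top x+j')/J$. Continuity implies that $(a-a')^\top x$ is an integer. The slope of $g_\omega$ decreases there by at most $|(a-a')^\top w|/J$, while that of $\Psi$ increases by at least $2|(a-a')^\top w|$. Thus $g_\omega+\Psi$ is convex along every segment.

Finally, $s^2\le P(s)\le s^2+1/4$. So $\Psi$ exceeds a fixed positive semidefinite quadratic form by an amount between 0 and $|\mathcal A|^2/4$. Taking $\ell_0$ to be the tangent of that form at $x_0$, and $\Gamma$ sufficiently large, proves (iii). □

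*Proof of Proposition 1.* A vertex $x$ of $\mathrm{conv}(X_k)$ has only the constant splitting in $X_k$. Hence $\Lambda_{X_k}(x)=c^\top x+Q(x)>t$, and $x\notin X_{k+1}$. Since peeling preserves inclusion, $X_k$ is contained in the set obtained by peeling $X$ exactly $k$ times. This proves the upper bound.

For equality, take two equally likely scenarios with $v_\pm(x)=Q(x)\pm M|x|^2$, where $M$ is rational and
$$M\ge2\max_{x\in X}\{c^\top x+Q(x)-t\}.$$
Every rational-valued function $v$ on the finite set $X$ is a recourse function, since
$$v(x)=\min\Big\{\sum_{z\in X}v(z)y_z:\ \sum_{z\in X}y_zz=x,\ \sum_{z\in X}y_z=1,\ y\in\mathbb Z_+^X\Big\}.$$
Choose the constant $\phi_0$ small enough that $X_0=X$.

If $x\in X_k$ is not a vertex of $\mathrm{conv}(X_k)$, then it has a splitting $\xi$ in $X_k\setminus\{x\}$. By integrality, $\mathbb E|\xi|^2-|x|^2=\mathbb E|\xi-x|^2\ge1$. Use $\xi$ in scenario $-$ and the constant splitting in scenario $+$. Writing $F(x)=c^\top x+Q(x)$, we obtain
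$$\Lambda_{X_k}(x)\le\tfrac12F(x)+\tfrac12\mathbb EF(\xi)-M/2\le t.$$
So each round removes exactly the vertices. □

*Proof of Proposition 2.* (i) By (5) and Lemma 1(iii), a cut derived on $S_k$ excludes no point that is deep in $S_k$. Suppose that it excludes two distinct points of $S_k$ that are congruent modulo 2. It then excludes their midpoint $x$, which is an integer point.

Let $w$ be a primitive integer vector along the segment joining the two points. Then $x$ and $x\pm w$ lie on this segment. They belong to $S_k$, because $S_k$ is the intersection of $X$ with a convex set. By Lemma 1(i), $x$ is deep, a contradiction. Each cut therefore removes at most $2^p$ points, and at least $(2N+1)^p/2^p\geq N^p$ cuts are needed.

(ii) Scaled cuts derived on $X$ from an outer approximation lie below $Q\equiv1/2$ on $X$. By induction, the set (3) always equals $X$. Let $\ell$ be derived from $\phi_k$ on $X$, and let $\xi_\omega$ be splittings of $x$ in $X$. Averaging (2) shows that
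$$\ell(x)\le\max\Big\{\mathbb E_\omega\mathbb E\,v_\omega(\xi_\omega),\ \max_\omega\mathbb E\,\phi_k(\xi_\omega)\Big\}. \tag{17}$$
Let $e_1$ be the first unit vector. We prove that
$$\phi_k(je_1)\le\frac12-\frac{N^2-j^2}{2n(N^2+k)}\qquad\text{for all integers }j\text{ with }|j|\le N. \tag{18}$$
This holds for $k=0$. Assume it for $k$, and put $x=je_1$ and $\gamma=(N^2-j^2)/(N^2+k+1)$.

In the scenario $(1,s)$ with $v_{1,s}(x)=1$, move to each of $x\pm e_1$ with probability $\gamma/2$, and otherwise stay at $x$. This is a splitting in $X$, since $\gamma=0$ when $|j|=N$. In all other scenarios, stay at $x$.

The first term in (17) equals $1/2-\gamma/(2n)$. By (18), the second term and $\phi_k(x)$ are both at most
$$\frac12-\frac{N^2-j^2-\gamma}{2n(N^2+k)}=\frac12-\frac{\gamma}{2n}.$$
This proves (18) for $k+1$. Taking $j=0$, the condition $UB-LB<\varepsilon$ requires
$$k>N^2\Big(\frac1{2n\varepsilon}-1\Big)\ge\frac{N^2}{4n\varepsilon}.\qquad\square$$

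## References

Ahmed S, Cabral FG, da Costa BFP (2022) Stochastic Lipschitz dynamic programming. *Mathematical Programming* 191:755–793.

Ambrus G, Hsu A, Peng B, Yan S (2020) The layer number of grids. arXiv:2009.13130.

Blair CE, Jeroslow RG (1977) The value function of a mixed integer program: I. *Discrete Mathematics* 19:121–138.

Calder J, Smart CK (2020) The limit shape of convex hull peeling. *Duke Mathematical Journal* 169:2079–2124.

Carøe CC, Schultz R (1999) Dual decomposition in stochastic integer programming. *Operations Research Letters* 24:37–45.

Cook W, Gerards AMH, Schrijver A, Tardos É (1986) Sensitivity theorems in integer linear programming. *Mathematical Programming* 34:251–264.

Deng H, Xie W (2024) On the ReLU Lagrangian cuts for stochastic mixed integer programming. arXiv:2411.01229.

Dillon T, Varadarajan N (2023) Explicit bounds for the layer number of the grid. arXiv:2302.04244.

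Falk JE (1969) Lagrange multipliers and nonconvex programs. *SIAM Journal on Control* 7:534–545.

Feizollahi MJ, Ahmed S, Sun A (2017) Exact augmented Lagrangian duality for mixed integer linear programming. *Mathematical Programming* 161:365–387.

Grayson DR (1984) Reduction theory using semistability. *Commentarii Mathematici Helvetici* 59:600–634.

Har-Peled S, Lidický B (2013) Peeling the grid. *SIAM Journal on Discrete Mathematics* 27:650–655.

Romeijnders W, van der Laan N (2024) Benders decomposition with scaled cuts for multistage stochastic mixed-integer programs. Preprint, Optimization Online.

Ryoo HS, Sahinidis NV (1996) A branch-and-reduce approach to global optimization. *Journal of Global Optimization* 8:107–138.

Schultz R (1995) On structure and stability in stochastic programs with random technology matrix and complete integer recourse. *Mathematical Programming* 70:73–89.

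Stuhler U (1976) Eine Bemerkung zur Reduktionstheorie quadratischer Formen. *Archiv der Mathematik* 27:604–610.

van der Laan N, Romeijnders W (2021) A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models. Preprint of January 4, 2021, to which our citations refer. Journal version: *Operations Research* (2024), doi:10.1287/opre.2021.2223.

Yan S (2026) Sharp bounds for the layer number of integer grids. arXiv:2607.24383.

Zhang S, Sun XA (2022) Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming* 196:935–985.

Zou J, Ahmed S, Sun XA (2019) Stochastic dual dynamic integer programming. *Mathematical Programming* 175:461–502.
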